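\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{subcaption}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\tu}{\widetilde{\boldsymbol{u}}}
\newcommand{\gu}{\bar{\boldsymbol{u}}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\bU}{\boldsymbol{\mathcal{U}}}
\newcommand{\bT}{\boldsymbol{\mathcal{T}}}
\newcommand{\Qjt}{Q_{\mathrm{jt}}}
\newcommand{\Qtot}{Q_{\mathrm{tot}}}
\newcommand{\Ltot}{L_{\mathrm{tot}}}
\newcommand{\Ep}{\mathrm{E}_{\pi}}

\title{A Short Proof that Worst Actions Are Unstable\\ in Monotonic Value Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

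\begin{document}
\maketitle

\begin{abstract}
Monotonic value factorization can settle on a suboptimal joint action. Tao et al.\ (2026) showed that ideal QMIX cannot settle on a \emph{worst} joint action when the exploration rate $\epsilon$ is small enough, and their Multi-Round Value Factorization (MRVF) rests on this theorem. Their proof studies the loss minimizer in the limit $\epsilon\to0$. We prove the theorem by completing one square. A fit that peaks at a worst action is beaten by a two-valued fit whenever that action is sampled with probability above one half. The proof needs no lemma, limit or case distinction. It also shows that every $\epsilon\in(0,1/2]$ works, whatever the payoff and the numbers of agents, actions and histories, and it covers decentralized exploration by $n$ agents when $\epsilon\le 1/(2n)$.
\end{abstract}

\section{Introduction}

In cooperative multi-agent reinforcement learning (MARL), the joint action space is usually too large to search. QMIX~\citep{qmix} avoids the search by fitting the joint action value with a monotonic function of individual values, which the agents then maximize separately. The fit depends on the sampling policy, and the policy depends on the greedy action of the fit. The fixed points of this loop, called stable points, need not be optimal.

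\citet{mrvf} address this problem with MRVF, which repeats the fit over several rounds. Each round gives the lowest target value to all actions that fail to improve on the previous choice. Their main theorem (Theorem~5.3 in their paper) says that an action of lowest target value is not a stable point once the exploration rate $\epsilon$ is small. Its proof first establishes a lemma on the limit of the minimizer as $\epsilon\to0$. It then builds a competitor from that minimizer and compares the two losses by a second limiting argument.

\textbf{We give a direct proof at a fixed exploration rate.} Shift the payoff so that its minimum is zero. Suppose that a worst action is sampled with probability $p$, let $\mu$ be the mean sampled payoff, and measure each fit by the loss it saves relative to the zero function. \textbf{1) A fit that peaks at this action} saves at most $\mu^2/p$. \textbf{2) A fit that vanishes at this action and is constant elsewhere} is monotonic and can save $\mu^2/(1-p)$. The second fit wins when $p>1/2$, which gives the theorem (Theorem~\ref{thm:main}). The complete proof is in Appendix~\ref{app:main}.

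\section{Related Work}

\paragraph{Monotonic Factorization}
VDN~\citep{vdn} adds the individual values, and QMIX~\citep{qmix} allows a general monotonic mixer. Both satisfy the Individual-Global-Max (IGM) principle, named by \citet{qtran}. Weighted QMIX~\citep{wqmix} idealizes QMIX as an exact least-squares projection, and shows that suitable weights make the projection recover the optimal action.

\paragraph{Stability of the Greedy Action}
\citet{wang} prove local stability of linear factorization under on-policy data. GVR~\citep{gvr} describes the possible limits of the greedy action as self-transition nodes, and reshapes the targets of inferior actions. \citet{hu} analyze zero-loss equilibria of a gradient flow for unconstrained mixers. The theorem considered here is due to \citet{mrvf}, whose proof is the only earlier one we know of. Appendix~\ref{app:relation} compares the two proofs.

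\section{Background}

\subsection{Monotonic Value Factorization}

We use the setting of \citet{mrvf}. There are $n$ agents, a finite joint action space $\bU=\mathcal{U}_1\times\cdots\times\mathcal{U}_n$, a set $\bT$ of action-observation histories, and a joint action value, or payoff, $\Qjt:\bT\times\bU\to\mathbb{R}$. At a history $\bt$, a \emph{monotonic fit} consists of individual values $Q_i$ and a mixer $f_{\mathrm{mon}}$ that is nondecreasing in each argument. Its value and loss are
\begin{align}
\Qtot(\bt,\bu)&=f_{\mathrm{mon}}\bigl(Q_1(\bt,u_1),\dots,Q_n(\bt,u_n)\bigr),\\
\Ltot(\bt)&=\sum_{\bu}\pi(\bu|\bt)\bigl(\Qtot(\bt,\bu)-\Qjt(\bt,\bu)\bigr)^2,
\end{align}
where $\pi$ is the sampling policy. An action $\gu$ is \emph{greedy} for the fit if each $\bar u_i$ maximizes $Q_i(\bt,\cdot)$. Monotonicity gives the IGM principle: every greedy $\gu$ satisfies
\begin{equation}
\Qtot(\bt,\bu)\le\Qtot(\bt,\gu)\qquad\text{for all }\bu\in\bU.
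\label{eq:igm}
\end{equation}
\emph{Ideal QMIX} returns, for each $\bt$, a monotonic fit of minimum loss (see also Appendix~\ref{app:def}).

\subsection{Stable Points}

The \emph{centralized $\epsilon$-greedy policy} around the current action $\tu$ is
\begin{equation}
\pi(\bu|\bt)=(1-\epsilon)\,\mathbf{1}[\bu=\tu]+\frac{\epsilon}{|\bU|}.
\label{eq:central}
\end{equation}
The action $\tu$, and hence $\pi$, is held fixed while the loss is minimized.

\begin{definition}[Stable Point]
An action $\tu$ is a stable point at $\bt$ if, under the policy around $\tu$, some monotonic fit of minimum loss has $\tu$ as a greedy action.
\end{definition}

This definition includes both the weakly and the strongly stable points of \citet{mrvf}.

\section{Instability of Worst Actions in Multi-Round Value Factorization}

At a fixed history, MRVF produces actions $\gu^1,\gu^2,\dots$, one per round. The sequence satisfies the \emph{Strict Improvement Condition} if every non-optimal term is followed by a term of strictly larger payoff. By finiteness, this condition is enough to reach the optimum.

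\begin{proposition}[Theorem 5.2 of \citealp{mrvf}]
\label{prop:finite}
An infinite sequence in $\bU$ that satisfies the Strict Improvement Condition contains an optimal action.
\end{proposition}

The substance of the guarantee is therefore to show that each round improves, and this is what the main theorem provides.

\subsection{The Main Theorem}

Table~\ref{tab:example} illustrates why a worst action is unstable. Suppose that a fit peaks at a heavily sampled action of payoff zero. To predict a value $c>0$ anywhere, it must predict at least $c$ at that action, where errors are expensive. The fit in Table~\ref{tab:example}(c) avoids this cost. It is monotonic because it is a multiple of the logical OR of the events ``agent $i$ deviates from $\tu$''.

\begin{table}[ht]
\centering
\begin{subtable}{0.28\linewidth}
\centering
\begin{tabular}{|c|c|c|}
\hline 15&0&0\\ \hline 0&9&0\\ \hline 0&0&\textbf{0}\\ \hline
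\end{tabular}
\caption{$\Qjt$}
\end{subtable}
\begin{subtable}{0.34\linewidth}
\centering
\begin{tabular}{|c|c|c|}
\hline 1/24&1/24&1/24\\ \hline 1/24&1/24&1/24\\ \hline 1/24&1/24&\textbf{2/3}\\ \hline
\end{tabular}
\caption{$\pi$ for $\epsilon=3/8$}
\end{subtable}
\begin{subtable}{0.28\linewidth}
\centering
\begin{tabular}{|c|c|c|}
\hline 3&3&3\\ \hline 3&3&3\\ \hline 3&3&\textbf{0}\\ \hline
\end{tabular}
\caption{The two-valued fit}
\end{subtable}
\caption{An example with $\tu=(3,3)$ in bold, so that $p=2/3$ and $\mu=1$. The zero function has loss $12.75$. A fit that peaks at $\tu$ has loss at least $12.75-\mu^2/p=11.25$, whereas (c) has loss $12.75-\mu^2/(1-p)=9.75$.}
\label{tab:example}
\end{table}

\begin{theorem}
\label{thm:main}
Suppose that $\Qjt(\bt,\cdot)$ is non-constant for every $\bt\in\bT$, and consider ideal QMIX with the centralized $\epsilon$-greedy policy. For every $\epsilon\in(0,1/2]$ and every $\bt\in\bT$, no action in $\arg\min_{\bu}\Qjt(\bt,\bu)$ is a stable point.
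\end{theorem}

Theorem~5.3 of \citet{mrvf} asserts this conclusion for finite $\bT$ and all $\epsilon\in(0,E)$, where $E\in(0,1)$ is unspecified and may depend on the game. Theorem~\ref{thm:main} gives their statement with $E=1/2$, and allows $\bT$ to be infinite.

\subsection{Strict Improvement}

In round $k>1$, MRVF replaces the payoff in the loss by a clipped increment. With exact payoffs, this target is
\begin{equation}
\max\bigl\{\Qjt(\bt,\bu)-\Qjt(\bt,\gu^{k-1}),\,0\bigr\}.
\label{eq:clip}
\end{equation}
The range of $\epsilon$ in Theorem~\ref{thm:main} does not depend on the target, so it serves all rounds at once.

\begin{corollary}
\label{cor:mrvf}
Let $\epsilon\in(0,1/2]$. If each $\gu^k$ with $k>1$ is a stable point for the target~\eqref{eq:clip} under the centralized policy, then the Strict Improvement Condition holds, and some $\gu^k$ is optimal.
\end{corollary}

\subsection{Sampling}

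One of the reasons \citet{mrvf} give for sampling centrally is that their theorem requires it. Our proof also applies when the agents explore independently, under the \emph{decentralized $\epsilon$-greedy policy}
\begin{equation}
\pi(\bu|\bt)=\prod_{i=1}^n\Bigl((1-\epsilon)\,\mathbf{1}[u_i=\widetilde u_i]+\frac{\epsilon}{|\mathcal{U}_i|}\Bigr).
\label{eq:decentral}
\end{equation}

\begin{corollary}
\label{cor:sampling}
The conclusion of Theorem~\ref{thm:main} holds whenever the policy around $\tu$ has full support and $\pi(\tu|\bt)>1/2$. In particular, it holds for the policy~\eqref{eq:decentral} with $0<\epsilon\le1/(2n)$.
\end{corollary}

\section{Conclusion}

The instability theorem behind MRVF reduces to the inequality $\mu^2/p<\mu^2/(1-p)$ for $p>1/2$. This removes the asymptotic analysis from the proof. It also turns ``sufficiently small $\epsilon$'' into an explicit range, which contains the final exploration rate $0.05$ used in the experiments of \citet{mrvf}.

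\appendix

\section{Relationship to Existing Work}
\label{app:relation}

\paragraph{Relationship to MRVF}
The proof of \citet{mrvf} begins by showing that the fitted value at $\tu$ tends to the true value as $\epsilon\to0$ (their Lemma~C.1). It separates worst actions from the others and raises the fit at one better action, using the minimizer's peak value everywhere else. A continuity argument shows that this lowers the loss for small $\epsilon$, and the resulting thresholds are minimized over histories. We keep the plan of exhibiting a better fit, but raise the fit at all actions other than $\tu$ at once. Our competitor does not depend on the minimizer, and the payoff enters the comparison only through its mean. A function of the same two-valued shape appears in their Lemma~C.2, where it is used to construct zero-loss solutions for a different method, ResQ. The deduction of Corollary~\ref{cor:mrvf} from the main theorem is theirs.

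\paragraph{Relationship to Weighted QMIX}
The study of weighted monotonic projections by comparison with explicit fits goes back to \citet{wqmix}. Their idealized central weighting puts the large weight on a best action and makes it greedy. Here the large weight lies on a worst action and prevents it from being greedy. Our proofs do not invoke any result of either paper.

\section{Definition of Ideal QMIX}
\label{app:def}

\citet{mrvf} introduce monotonic fits through a mixer (their Section~3.2), as we do. Their Appendix~B.2 expresses monotonicity by the sign condition
\begin{equation}
\bigl(\Qtot(\bt,\bu_{-i},u_i)-\Qtot(\bt,\bu_{-i},v_i)\bigr)\bigl(Q_i(\bt,u_i)-Q_i(\bt,v_i)\bigr)\ge0,
\label{eq:sign}
\end{equation}
where $\bu_{-i}$ lists the actions of the other agents. This condition says nothing when individual values tie, so it must be read together with the IGM principle, which their paper states and their proof uses. Otherwise constant $Q_i$ and $\Qtot=\Qjt$ would make every action stable.

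Our proof holds under either description. It uses only~\eqref{eq:igm} and the availability of the fit~\eqref{eq:or} below, which also satisfies~\eqref{eq:sign}. If the mixer must be differentiable, replace $\max_iQ_i$ in~\eqref{eq:or} by $\phi(\sum_iQ_i)$, where $\phi$ is smooth and nondecreasing, $\phi(0)=0$, and $\phi=1$ on $[1,\infty)$. The values of the fit are unchanged.

\section{Proofs}

\subsection{The Main Theorem}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\bt$ and omit it from the notation. Let $\tu$ minimize $\Qjt$, let $\pi$ be the policy around $\tu$, and set
\[
f=\Qjt-\Qjt(\tu)\ge0,\qquad \mu=\Ep[f],\qquad p=\pi(\tu).
\]
Since $\pi$ has full support and $f$ is non-constant, $\mu>0$ and $p<1$. Also $p>1-\epsilon\ge1/2$. For any fit, write $q=\Qtot-\Qjt(\tu)$. Its loss is
\[
\Ep[(q-f)^2]=\Ep[f^2]-S(q),\qquad\text{where } S(q)=2\,\Ep[qf]-\Ep[q^2].
\]

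\textbf{First, consider any fit for which $\tu$ is greedy.} By~\eqref{eq:igm}, $q\le c:=q(\tu)$. Thus $\Ep[qf]\le c\mu$, because $f\ge0$. Keeping only the term at $\tu$ gives $\Ep[q^2]\ge pc^2$. Hence
\[
S(q)\le 2c\mu-pc^2=\frac{\mu^2}{p}-p\Bigl(c-\frac{\mu}{p}\Bigr)^2\le\frac{\mu^2}{p}.
\]

\textbf{Second, we exhibit a better fit.} Put $t=\mu/(1-p)>0$ and take the monotonic fit
\begin{equation}
Q_i(u_i)=\mathbf{1}[u_i\ne\widetilde u_i],\qquad \Qtot'(\bu)=\Qjt(\tu)+t\max_i Q_i(u_i).
\label{eq:or}
\end{equation}
Then $q'=\Qtot'-\Qjt(\tu)$ equals $0$ at $\tu$ and $t$ elsewhere. Since $f(\tu)=0$ and $p>1/2$,
\[
S(q')=2t\mu-(1-p)t^2=\frac{\mu^2}{1-p}>\frac{\mu^2}{p}.
\]
So no fit for which $\tu$ is greedy has minimum loss, and $\tu$ is not a stable point.
\end{proof}

\subsection{Consequences for MRVF}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Since $\bU$ is finite, the sequence has a term of largest payoff. This term is optimal, as otherwise the next term would have a larger payoff.
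\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mrvf}]
If $\gu^{k-1}$ is not optimal, the target~\eqref{eq:clip} is non-constant and has minimum $0$. By Theorem~\ref{thm:main} applied to this target at $\bt$, the stable point $\gu^k$ has a positive target value. That is, $\Qjt(\bt,\gu^k)>\Qjt(\bt,\gu^{k-1})$. Now apply Proposition~\ref{prop:finite}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sampling}]
The proof of Theorem~\ref{thm:main} uses only two properties of $\pi$: full support and $p>1/2$. The policy~\eqref{eq:decentral} has full support, and $p>(1-\epsilon)^n\ge1-n\epsilon\ge1/2$.
\end{proof}

\section{Limitations}

Like the original theorem, Theorem~\ref{thm:main} concerns exact minimization of the loss. It rules out certain limits of the greedy action, but does not show that training converges. For this reason, Corollary~\ref{cor:mrvf} assumes that each round ends at a stable point. We do not claim that the constant $1/2$ is the largest possible.

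\end{document}
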